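\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\begin{document}

\title{Relative Surprise Inferences from Arbitrary Priors on Incidental Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real parameter of interest is considered in a smooth model where each observation has its own nuisance parameter in a compact set. The joint prior on the nuisance parameters is free of the parameter of interest and is otherwise arbitrary. It is shown that, under the conditional prior predictive, the log relative belief ratio is locally asymptotically quadratic for every such prior if and only if the model is adaptive in Stein's sense and each mixture density determines its score. The same two conditions are necessary and sufficient for the expansion to hold under independent sampling whenever Schwartz's Kullback-Leibler condition holds. A strictly stronger condition characterizes the models where the prior predictive limit is always mixed normal. With identifiability and nonzero information, the two conditions give a Bernstein-von Mises theorem and show that the least relative surprise estimator is asymptotically Bayes for a class of prior-based loss functions.
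\end{abstract}

\section{Introduction}

Suppose that $x=(x_{1},\ldots,x_{n})$ consists of independent observations, where $x_{i}$ has density $f_{\psi,\eta_{i}}$ with respect to a measure $\mu$ on $\mathcal{X}.$ The quantity of interest $\psi$ lies in a compact interval $\Psi,$ and $\eta=(\eta_{1},\ldots,\eta_{n})\in H^{n}$ is a vector of incidental parameters, as in Neyman and Scott (1948). \textit{A priori} let $\psi$ have a positive density $\pi_{\Psi}$ and let $\eta$ be independent of $\psi$ with distribution $\Lambda_{n}.$ Given $\psi,$ the data follow the conditional prior predictive $M_{\psi},$ whose density is the integrated likelihood
\[
m_{\psi}(x)=\int_{H^{n}}\prod_{i=1}^{n}f_{\psi,\eta_{i}}(x_{i})\,\Lambda_{n}(d\eta).
\]

The relative surprise inferences of Evans (1997) rank the values of $\psi$ by the \textit{relative belief ratio} $RB(\psi\,|\,x)=\pi_{\Psi}(\psi\,|\,x)/\pi_{\Psi}(\psi),$ which is proportional to $m_{\psi}(x).$ Its maximizer is the \textit{least relative surprise estimator} (LRSE). The region $C_{\gamma}(x)$ is its smallest upper level set with posterior content at least $\gamma,$ and a value $\psi_{0}$ is assessed by
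\begin{equation}
\Pi_{\Psi}(RB(\psi\,|\,x)\leq RB(\psi_{0}\,|\,x)\,|\,x). \label{tail}
\end{equation}
Evans and Jang (2011, 2024) obtained the estimator and the regions from Bayes rules, or their limits, for losses weighted by the reciprocal of the prior. They stressed that the ranking does not involve $\pi_{\Psi}$ and depends on the prior only through the part placed on the nuisance parameters.

That part is the hardest to specify. Here it is an $n$-dimensional distribution that may express serial dependence, clustering, sparsity or regression on many covariates, and the posterior of $\eta$ need not concentrate. So we ask in which models $RB(\cdot\,|\,x)$ behaves like a regular likelihood \textit{whatever} $\Lambda_{n}$ is.

We answer this completely when $H$ is compact and the densities are positive, smooth and suitably dominated. The answer involves only the model for one observation. Under $M_{\psi_{0}},$ the local shape of $RB(\cdot\,|\,x)$ is asymptotically normal for every sequence of priors exactly when two conditions hold. First, the expected score for $\psi,$ given the minimal sufficient statistic for the nuisance parameter, is free of that parameter. Second, mixtures with equal densities have equal scores. The normal shape has the usual sampling behavior for every prior exactly when, in addition, this expected score vanishes or the score itself is free of the nuisance parameter.

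Section 2 gives the first characterization, together with a frequentist version, and Section 3 gives the second. In Section 4 we add identifiability and nonzero information and obtain the consequences for estimation and regions. The longer proofs are in the Appendix.

Le Cam (1953) treated the asymptotic Bayes property of the MLE in fixed dimension, and Berger, Liseo and Wolpert (1999) survey integrated likelihood. Semiparametric Bernstein-von Mises theorems are proved by Bickel and Kleijn (2012), Castillo (2012) and Rosa (2026). The closest to our setting are Chae, Kim and Kleijn (2019), for symmetric errors, and Franssen, Nguyen and van der Vaart (2024), for semiparametric mixtures. These works give sufficient conditions, such as contraction of the nuisance posterior, entropy bounds or stability of the prior under perturbation, that must be checked prior by prior. Several of them cover models that are not adaptive, where Theorem 2 shows that some restriction on the prior is unavoidable. For normal regression, van den Boom, Reeves and Dunson (2021) bound the error of a normal approximation in terms of the posterior concentration and correlations of the nuisance coefficients. We prove that the relevant correlations are small for every prior. General results of this kind were obtained by adding a little side information, see Montanari (2008), Barbier (2021) and Barbier and Panchenko (2022). Our Lemma 8 uses the noise already in the model. Our statements under $M_{\psi_{0}}$ resemble the consistency theorem of Doob (1949) in holding for every prior, apart from a set of small prior probability. Freedman (1999) showed that the Bernstein-von Mises theorem has no such form in general.

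\section{Relative Belief from Arbitrary Priors: The Local Shape}

Let $\mathcal{X}$ be a standard Borel space, $\mu$ be $\sigma$-finite, $H$ be a compact metric space and $\psi_{0}$ be an interior point of $\Psi.$ We write $z$ for a point of $\mathcal{X},$ $\zeta$ for a point of $H$ and a dot for differentiation in $\psi.$ The following is assumed throughout.

\begin{description}
\item[(R)] The densities are positive and, with $\ell=\log f,$ the functions $\ell,\dot{\ell},\ddot{\ell}$ are continuous on $\Psi\times H$ for each $z.$ With suprema over $\Psi\times H,$ the functions $F=\sup f$ and $b=1+\sup\{\dot{\ell}^{2}+|\ddot{\ell}|+\log(F/f)\}$ satisfy $\bar{b}=\int bF\,d\mu<\infty.$
\end{description}

We omit $\psi$ from the notation when $\psi=\psi_{0}.$ Thus $s_{\zeta}=\dot{f}_{\zeta}/f_{\zeta}$ is the score and $E_{\zeta}$ is expectation under $f_{\zeta}.$ By (R), $E_{\zeta}s_{\zeta}=0$ and $E_{\zeta}\ddot{\ell}_{\zeta}=-E_{\zeta}s_{\zeta}^{2}.$ For a probability measure $G$ on $H$ put
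\[
f_{\psi,G}=\int f_{\psi,\zeta}\,G(d\zeta),\qquad s_{G}=\dot{f}_{G}/f_{G},\qquad I(G)=\int s_{G}^{2}f_{G}\,d\mu.
\]
Let $\zeta_{1},\zeta_{2},\ldots$ be dense in $H.$ Then $u=(f_{\zeta_{k}}/f_{\zeta_{1}})_{k\geq1}$ is minimal sufficient for $\zeta$ when $\psi=\psi_{0}.$ We write $E(\cdot\,|\,u)$ for integration with respect to the conditional distribution of $z$ given $u,$ which is common to all $\zeta.$ Equalities between functions of $z$ are understood $\mu$-almost everywhere. The two conditions are as follows.

\begin{description}
\item[(A)] \textit{Adaptivity.} The function $c=E(s_{\zeta}\,|\,u)$ does not depend on $\zeta.$

\item[(C)] \textit{Collapsibility.} If $f_{G}=f_{G^{\prime}},$ then $\dot{f}_{G}=\dot{f}_{G^{\prime}}.$
\end{description}

\noindent Since $E(s_{\zeta}\,|\,u)$ is continuous in $\zeta$ for almost every $u,$ one null set serves for all $\zeta$ in (A). This conditional expectation is the term removed in the conditional score of Lindsay (1982). Condition (C) holds when $G$ is identifiable, and also when $\psi$ acts on the data by smooth transformations. The name for (A) comes from the next lemma, proved in the Appendix, which identifies it with the orthogonality condition of Stein (1956) and Bickel (1982) for the mixture model.\smallskip

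\noindent\textbf{Lemma 1}. If (A) holds, then $E(s_{G}\,|\,u)=c$ and $E_{\zeta}s_{G}=0$ for all $G$ and $\zeta.$ Conversely, (A) holds if $E_{\zeta}s_{G}=0$ whenever $G$ has finite support containing $\zeta.$\smallskip

We consider two ways of choosing the distribution $P_{n}$ of the data.

\begin{description}
\item[(P)] $P_{n}=M_{\psi_{0}},$ so the true $\eta$ is drawn from $\Lambda_{n}.$

\item[(K)] $P_{n}$ has density $\prod_{i}f_{G_{i}}(x_{i}),$ for probability measures $G_{i}$ that may depend on $n,$ and the Kullback-Leibler divergence satisfies $KL(P_{n},M_{\psi_{0}})=o(n).$
\end{description}

\noindent Case (P) puts no condition on the prior. Case (K) includes a fixed true $\eta$ and an i.i.d.\ true $\eta,$ and asks of the prior only a form of the condition that Schwartz (1965) used for consistency.

Define the local relative belief ratio by
\[
Z_{n}(h)=\frac{RB(\psi_{0}+h/\sqrt{n}\,|\,x)}{RB(\psi_{0}\,|\,x)}=\frac{m_{\psi_{0}+h/\sqrt{n}}(x)}{m_{\psi_{0}}(x)},
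\]
with $Z_{n}(h)=0$ when $\psi_{0}+h/\sqrt{n}\notin\Psi.$ We call $\log Z_{n}$ \textit{asymptotically quadratic} if there are statistics $S_{n},J_{n}$ such that, for every real $h,$
\begin{equation}
\log Z_{n}(h)=hS_{n}-h^{2}J_{n}/2+o_{P}(1). \label{quad}
\end{equation}
This determines $S_{n}$ and $J_{n}$ up to $o_{P}(1).$ The main result is proved in the Appendix.\smallskip

\noindent\textbf{Theorem 2}. Under (R) the following are equivalent.

\begin{description}
\item[(i)] Conditions (A) and (C) hold.

\item[(ii)] For every sequence of priors $\Lambda_{n},$ $\log Z_{n}$ is asymptotically quadratic under (P).

\item[(iii)] For every sequence of priors $\Lambda_{n},$ $\log Z_{n}$ is asymptotically quadratic under every $P_{n}$ satisfying (K).
\end{description}

\noindent When these hold we can take
\begin{equation}
S_{n}=n^{-1/2}\sum_{i}\bar{s}_{i},\qquad J_{n}=n^{-1}\sum_{i}\bar{s}_{i}^{2}, \label{SJ}
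\end{equation}
where $\bar{s}_{i}$ is the posterior mean of $s_{\eta_{i}}(x_{i})$ given $x$ and $\psi=\psi_{0}.$ Under (K), moreover,
\begin{equation}
S_{n}=n^{-1/2}\sum_{i}s_{G_{i}}(x_{i})+o_{P}(1),\qquad J_{n}=n^{-1}\sum_{i}I(G_{i})+o_{P}(1). \label{oracle}
\end{equation}
When (i) fails, (ii) and (iii) fail for equal mixtures of two i.i.d.\ priors.\smallskip

\noindent So under (A) and (C) the prior on $\eta$ affects the local ranking of the values of $\psi$ only through two numbers. By (\ref{oracle}), in case (K) these are the numbers we would use if the $G_{i}$ were known.

In the examples $H$ is a nondegenerate compact interval and (R) is easily checked.\smallskip

\noindent\textbf{Example 1.} \textit{A common mean or a common variance}

Let $z\sim N(\psi,\zeta)$ with $H\subset(0,\infty).$ Then $u$ is equivalent to $|z-\psi_{0}|$ and $s_{\zeta}=(z-\psi_{0})/\zeta,$ so (A) holds with $c=0.$ Also $\dot{f}_{G}=-\partial f_{G}/\partial z,$ which gives (C). Therefore (\ref{quad}) holds for any process of variances in $H,$ with no stationarity or mixing assumption. By contrast, let $z$ be a sample of size two from the $N(\zeta,\psi)$ distribution, with average $\bar{z}.$ Then $E(s_{\zeta}\,|\,u)=(\bar{z}-\zeta)^{2}/\psi_{0}^{2}-1/(2\psi_{0})$ and (A) fails.\smallskip

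\noindent\textbf{Example 2.} \textit{Errors in variables}

Let $z\sim N_{2}(\zeta(\cos\psi,\sin\psi)^{\prime},I),$ where $H\subset(0,\infty)$ and $\Psi$ has length less than $2\pi.$ Here $u$ is the coordinate of $z$ along the true line and $s_{\zeta}$ is $\zeta$ times the orthogonal coordinate, so (A) holds with $c=0.$ As $\psi$ acts by rotations, (C) holds too.\smallskip

\noindent\textbf{Example 3.} \textit{Regression with a randomized treatment}

Let $z=(w,y)$ and $y=\psi w+\zeta+e.$ The treatment $w$ has a known bounded nondegenerate distribution with mean 0, and $e$ is independent of $w$ with a known normal, logistic or Student distribution. Then $u$ is a function of $y-\psi_{0}w,$ which is independent of $w,$ and $s_{\zeta}$ is $w$ times a function of $y-\psi_{0}w.$ So (A) holds with $c=0,$ and $\dot{f}_{G}=-w\,\partial f_{G}/\partial y$ gives (C). Thus $\eta$ may be a bounded regression function of any number of fixed covariates, with any prior.\smallskip

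\noindent\textbf{Example 4.} \textit{Binary response}

Let $w=\pm1$ with equal probabilities, $y\,|\,w\sim$ Bernoulli$(p(\zeta+\psi w))$ with $p$ smooth and $0<p<1,$ and take $\psi_{0}=0.$ As in Example 3, (A) holds with $c=0.$ Condition (C) says that $\int p\,dG$ determines $\int p^{\prime}\,dG,$ that is, $p^{\prime}$ is an affine function of $p$ on $H.$ This holds for the identity and log links and fails for the logit and probit links. Gail, Wieand and Piantadosi (1984) singled out the same links in their study of omitted covariates.

\section{Relative Belief from Arbitrary Priors: The Sampling Behavior}

The expansion (\ref{quad}) does not say that $S_{n}/\sqrt{J_{n}}$ is approximately standard normal. Under (P) the information $J_{n}$ can remain random in the limit. We call the expansion \textit{mixed normal} if $(S_{n},J_{n})$ is tight and each of its limit laws is that of $(\sqrt{J}N,J),$ where $N\sim N(0,1)$ is independent of $J\geq0.$ Consider the following condition, which implies (A).

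\begin{description}
\item[(N)] Either $E(s_{\zeta}\,|\,u)=0$ for all $\zeta,$ or $s_{\zeta}$ does not depend on $\zeta.$
\end{description}

\noindent The following is proved in the Appendix.\smallskip

\noindent\textbf{Theorem 3}. Assume (R). A mixed normal expansion holds under (P) for every sequence of priors if and only if (N) and (C) hold.\smallskip

\noindent Theorem 3 applies to the common mean in Example 1 and to Examples 2 and 3. The necessity of (N) comes from priors that are uniform on exponentially many points of $H^{n}.$ Their number is chosen so that the data identify the true point with probability about $1/2.$ Identification raises $J_{n}$ and, when (N) fails, the points can be chosen so that identification is correlated with the score. The next example shows that the two theorems describe different classes of models.\smallskip

\noindent\textbf{Example 5.} \textit{Missing responses}

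Let $y\sim N(\psi,\zeta)$ be recorded only when an independent indicator $r\sim$ Bernoulli$(p(\psi))$ equals 1. Here $r$ is observed, $p$ is smooth, $0<p<1$ and $\dot{p}(\psi_{0})\neq0.$ Then $u$ is equivalent to $(r,r|y-\psi_{0}|)$ and
\[
s_{\zeta}=c+r(y-\psi_{0})/\zeta,\qquad c=\dot{p}\,(r-p)/\{p(1-p)\}\neq0.
\]
So (A) and (C) hold but (N) fails. Every prior gives a quadratic expansion, and for some priors it is not mixed normal.

\section{Estimation and Regions from Arbitrary Priors}

The LRSE and the regions depend on $RB(\cdot\,|\,x)$ over all of $\Psi.$ To control this we assume identifiability and nonzero information.

\begin{description}
\item[(I)] For all $G,G^{\prime}$ and $\psi\neq\psi_{0},$ we have $f_{\psi,G^{\prime}}\neq f_{\psi_{0},G}$ and $I(G)>0.$
\end{description}

\noindent This holds for the common mean in Example 1 and in Examples 2, 3 and 5. Let $\hat{\psi}$ be the LRSE, taking the smallest maximizer in case of ties, and put
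\[
\hat{\sigma}=\frac{1}{\sqrt{2\pi}}\int_{\Psi}\frac{RB(\psi\,|\,x)}{RB(\hat{\psi}\,|\,x)}\,d\psi,\qquad\Delta_{n}(\psi)=\frac{RB(\psi\,|\,x)}{RB(\hat{\psi}\,|\,x)}-\exp\left\{-\frac{(\psi-\hat{\psi})^{2}}{2\hat{\sigma}^{2}}\right\}.
\]
None of these depends on $\pi_{\Psi}.$ From now on $S_{n}$ and $J_{n}$ are given by (\ref{SJ}). The next result is proved in the Appendix.\smallskip

\noindent\textbf{Theorem 4}. Assume (R), (A), (C) and (I). There is an $\alpha>0$ such that, for every sequence of priors, under (P) or (K), we have $\alpha-o_{P}(1)\leq J_{n}\leq\bar{b}+o_{P}(1)$ and
\begin{gather*}
\sqrt{n}(\hat{\psi}-\psi_{0})=S_{n}/J_{n}+o_{P}(1),\qquad n\hat{\sigma}^{2}=1/J_{n}+o_{P}(1),\\
\sup_{\psi\in\Psi}|\Delta_{n}(\psi)|+\sqrt{n}\int_{\Psi}|\Delta_{n}(\psi)|\,d\psi=o_{P}(1).
\end{gather*}

Now let $\rho$ be a bounded nondecreasing function on $[0,\infty)$ that vanishes at 0 but not everywhere, and consider the prior-based loss
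\begin{equation}
L(\psi,a)=\rho(\sqrt{n}|\psi-a|)/\pi_{\Psi}(\psi). \label{loss}
\end{equation}
Evans and Jang (2011) let the tolerance in such a loss tend to 0 for fixed data. In (\ref{loss}) it stays comparable to the standard error.\smallskip

\noindent\textbf{Corollary 5}. Suppose that the assumptions of Theorem 4 hold.

\noindent(a) For any positive densities $\pi_{\Psi},$ possibly depending on $n,$ the ratio of the posterior risk of $\hat{\psi}$ under (\ref{loss}) to the infimum of the posterior risk tends to 1 in probability.

\noindent(b) Let $\pi_{\Psi}$ be fixed, positive and continuous. Then the total variation distance between the posterior of $\psi$ and $N(\hat{\psi},\hat{\sigma}^{2})$ is $o_{P}(1),$ and (\ref{tail}) equals $2\Phi(-|\hat{\psi}-\psi_{0}|/\hat{\sigma})+o_{P}(1).$ For $0<\gamma<1$ and $0<\epsilon<q=\Phi^{-1}((1+\gamma)/2),$ with probability tending to 1, $C_{\gamma}(x)$ contains the interval $\hat{\psi}\pm(q-\epsilon)\hat{\sigma}$ and is contained in $\hat{\psi}\pm(q+\epsilon)\hat{\sigma}.$

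\noindent Proof: The posterior risk of $a$ is proportional to $\int\rho(\sqrt{n}|\psi-a|)m_{\psi}(x)\,d\psi.$ By Theorem 4, after normalization this equals the $N(\hat{\psi},\hat{\sigma}^{2})$ expectation of $\rho(\sqrt{n}|\psi-a|)$ plus an error that is $o_{P}(1)$ uniformly in $a.$ That expectation is minimized at $a=\hat{\psi},$ and the minimum is bounded away from 0 in probability because $n\hat{\sigma}^{2}$ is. This proves (a). Multiplying the $L^{1}$ approximation by $\pi_{\Psi}$ and normalizing gives the first claim in (b). The others follow from it, the uniform bound on $\Delta_{n}$ and the continuity of the distribution of $\exp(-N^{2}/2).$\smallskip

We say that the inferences are \textit{calibrated} along a sequence of sampling distributions if the conclusions of Theorem 4 hold and $(\hat{\psi}-\psi_{0})/\hat{\sigma}$ converges in distribution to $N(0,1).$ Then, for $\pi_{\Psi}$ as in Corollary 5(b), the coverage probability of $C_{\gamma}(x)$ tends to $\gamma$ and (\ref{tail}) is asymptotically uniform. The following is proved in the Appendix.\smallskip

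\noindent\textbf{Theorem 6}. Assume (R), (A), (C) and (I), and let $\psi_{0}$ be the true value.

\noindent(a) For every sequence of priors, the inferences are calibrated under (K).

\noindent(b) If (N) holds, then for every sequence of priors there are sets $H_{n}\subset H^{n},$ with $\Lambda_{n}(H_{n})\rightarrow1,$ such that the inferences are calibrated along every sequence of fixed $\eta\in H_{n}.$ If (N) fails, this is false for some sequence of priors.

\noindent(c) Suppose that \textit{a priori} the $\eta_{i}$ are i.i.d.\ from $G,$ where $G$ has a fixed prior with full weak support. Then the inferences are calibrated along every sequence of fixed $\eta\in H^{n},$ and $n\hat{\sigma}^{2}I(G_{\eta})\rightarrow1$ in probability, where $G_{\eta}$ is the empirical distribution of $\eta_{1},\ldots,\eta_{n}.$

\section{Conclusions}

Models satisfying (R) fall into three classes. If (A) or (C) fails, a mixture of two i.i.d.\ priors can destroy the normal shape of the relative belief ratio. If (A) and (C) hold but (N) fails, the local shape is normal under the conditional prior predictive of every prior, but the usual sampling behavior can fail. If (N) and (C) hold, both the shape and the sampling behavior are regular for every prior. In this last class, given (I), relative surprise regions are asymptotically confidence regions for all incidental parameters outside a set of vanishing prior probability, even when those parameters cannot be estimated.

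We have not obtained rates of convergence, and we have not treated noncompact $H$ or priors on $\eta$ that depend on $\psi.$ In particular, the conditions refer to the parameterization in which $\psi$ and $\eta$ are \textit{a priori} independent.

\section*{Appendix}

\noindent\textbf{Proof of Lemma 1}: The score $s_{G}$ is the average of $s_{\zeta}$ with respect to $(f_{\zeta}/f_{G})\,G(d\zeta),$ and these weights depend on $z$ only through $u.$ So (A) gives $E(s_{G}\,|\,u)=c$ and $E_{\zeta}s_{G}=E_{\zeta}c=E_{\zeta}s_{\zeta}=0.$

For the converse let $G_{0}$ be uniform on a finite set $H_{0}\subset H$ and let $E_{0}$ be expectation under $f_{G_{0}}.$ Define vectors indexed by $H_{0}$ through $v_{\zeta}=f_{\zeta}/f_{G_{0}}$ and $y_{\zeta}=v_{\zeta}(s_{\zeta}-s_{G_{0}}).$ Then $v$ is bounded, $G_{0}\cdot v=1$ and $G_{0}\cdot y=0.$ For any vector $a$ and small $\epsilon,$ the measure $G$ with weights proportional to $G_{0}+\epsilon a$ has
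\[
s_{G}=s_{G_{0}}+\frac{\epsilon\,a\cdot y}{1+\epsilon\,a\cdot v}.
\]
By hypothesis $E_{0}(vs_{G})=0.$ Expanding in $\epsilon$ gives
\begin{equation}
E_{0}\{v\,(a\cdot y)(a\cdot v)^{k}\}=0,\qquad k\geq0. \label{mom}
\end{equation}
Taking the inner product with $G_{0}$ gives $E_{0}\{(a\cdot y)(a\cdot v)^{k}\}=0.$ The gradient of this in $a,$ combined with (\ref{mom}), gives $E_{0}\{y(a\cdot v)^{k}\}=0$ for all $a$ and $k.$ As $v$ is bounded, $E_{0}(y\,|\,v)=0.$ Hence $E_{0}(s_{\zeta}\,|\,v)$ is the same for all $\zeta\in H_{0}.$ Now take $H_{0}=\{\zeta,\zeta_{1},\ldots,\zeta_{k}\}.$ Since $v$ is sufficient for $H_{0},$ we may condition under $f_{\zeta_{1}}.$ Letting $k\rightarrow\infty,$ martingale convergence gives $E(s_{\zeta}-s_{\zeta_{1}}\,|\,u)=0.$\medskip

\noindent\textbf{Preliminaries}: Assume (P) or (K) and let $p_{n}$ be the density of $P_{n}.$ In both cases
\begin{equation}
\log\{p_{n}(x)/m_{\psi_{0}}(x)\}=o_{P}(n), \label{sch}
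\end{equation}
since the mean absolute value of the left side is at most $KL(P_{n},M_{\psi_{0}})+2.$ Generate the data by first drawing $\eta^{\ast}$ from $\Lambda_{n}$ or from $\prod G_{i},$ respectively. Given $(\eta^{\ast},x),$ draw $\eta^{1},\eta^{2}$ independently from the posterior based on $\Lambda_{n},$ $x$ and $\psi=\psi_{0}.$ Averages over these two draws are written $\langle\cdot\rangle.$ Put $b^{\ast}=b+E(b\,|\,u).$ We use three facts.

\begin{description}
\item[(F1)] This posterior depends on $x$ only through $U=(u(x_{1}),\ldots,u(x_{n})).$ So, given $(U,\eta^{\ast},\eta^{1},\eta^{2}),$ the $x_{i}$ are independent and each has the common conditional distribution given $u(x_{i}).$

\item[(F2)] The conditional density of $x_{i}$ given the other observations is at most $F,$ and that of a pair is at most $F\otimes F.$ The function $b,$ and hence $b^{\ast},$ is uniformly integrable over the family $\{f_{\zeta}\}.$ So $\max_{i}b(x_{i})=o_{P}(n),$ and the weak law given $\eta^{\ast}$ shows that $n^{-1}\sum g(x_{i})\leq\sup_{\zeta}E_{\zeta}g+o_{P}(1)$ whenever $|g|\leq Cb^{\ast}.$

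\item[(F3)] Let random vectors $\xi_{i},$ with $|\xi_{i}|^{2}\leq Cb^{\ast}(x_{i}),$ be independent and centered given a $\sigma$-field $\mathcal{F}_{n}.$ Then $V=n^{-1}\sum E(\xi_{i}\xi_{i}^{\prime}\,|\,\mathcal{F}_{n})$ is tight and $n^{-1}\sum\xi_{i}\xi_{i}^{\prime}=V+o_{P}(1).$ For bounded continuous $\chi,$ the conditional mean of $\chi(n^{-1/2}\sum\xi_{i},V)$ differs by $o_{P}(1)$ from the mean of $\chi(\cdot,V)$ under $N(0,V).$ This is Lindeberg's theorem applied conditionally, as the Lindeberg sums tend to 0 in mean by (F2).
\end{description}

The first lemma follows the argument of Schwartz (1965).\smallskip

\noindent\textbf{Lemma 7}. Let $|\varphi_{i}(z,\zeta)|\leq Cb^{\ast}(z),$ where the measurable functions $\varphi_{i}$ may depend on $n.$ For every $\delta>0$ there is an $a>0$ such that, with probability tending to 1, the set of $\eta$ with
\[
\left\vert n^{-1}\sum\nolimits_{i}\{\varphi_{i}(x_{i},\eta_{i})-E_{\eta_{i}}\varphi_{i}(\cdot,\eta_{i})\}\right\vert >\delta
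\]
has posterior probability at most $e^{-an}.$

\noindent Proof: By (F2), for $K$ large, multiplying $\varphi_{i}$ by $1(b^{\ast}\leq K)$ changes this average by at most $\delta/2+o_{P}(1),$ uniformly in $\eta.$ Let $B$ be the set of $(x,\eta)$ where the truncated average exceeds $\delta/4$ in absolute value. Hoeffding's inequality, applied for each $\eta,$ gives $\int\langle1_{B}\rangle\,dM_{\psi_{0}}\leq2e^{-3an}$ for some $a>0.$ Therefore $E\{\langle1_{B}\rangle1(p_{n}\leq e^{an}m_{\psi_{0}})\}\leq2e^{-2an}.$ Now use (\ref{sch}) and Markov's inequality.\smallskip

\noindent\textbf{Lemma 8}. Assume (C), and let $C_{ij}$ be the posterior covariance of $s_{\eta_{i}}(x_{i})$ and $s_{\eta_{j}}(x_{j}).$ Then $n^{-2}\sum_{i,j}C_{ij}^{2}=o_{P}(1).$ Under (K) we also have $n^{-1}\sum_{i}E\{\bar{s}_{i}-s_{G_{i}}(x_{i})\}^{2}\rightarrow0.$

\noindent Proof: For a probability measure $\Gamma$ on $H^{2},$ with marginals $\Gamma^{\prime}$ and $\Gamma^{\prime\prime},$ put $f_{\Gamma}=\int f_{\zeta}\otimes f_{\zeta^{\prime}}\,d\Gamma.$ Let $C_{\Gamma}(z,z^{\prime})$ be the covariance of $s_{\zeta}(z)$ and $s_{\zeta^{\prime}}(z^{\prime})$ after updating $\Gamma$ by $(z,z^{\prime}).$ Let $\{A_{k}\}$ be a countable algebra generating the $\sigma$-field of $\mathcal{X},$ and define
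\[
\Phi_{1}(\Gamma)=\sum_{k,l\geq1}2^{-k-l}\left\vert \int_{A_{k}\times A_{l}}(f_{\Gamma}-f_{\Gamma^{\prime}}\otimes f_{\Gamma^{\prime\prime}})\right\vert ,\qquad\Phi_{2}(\Gamma)=\int C_{\Gamma}^{2}\,F\otimes F.
\]
Both are weakly continuous by dominated convergence, since $C_{\Gamma}^{2}\leq b\otimes b.$

If $\Phi_{1}(\Gamma)=0,$ then $\nu=\Gamma-\Gamma^{\prime}\otimes\Gamma^{\prime\prime}$ satisfies $\int f_{\zeta}\otimes f_{\zeta^{\prime}}\,d\nu=0.$ By the Jordan decomposition, (C) says that a finite signed measure on $H$ that annihilates $f_{\zeta}$ also annihilates $\dot{f}_{\zeta}.$ Apply this to one factor at a time, with the other integrated over an arbitrary set. We find that $\nu$ annihilates $\dot{f}\otimes f,$ $f\otimes\dot{f}$ and $\dot{f}\otimes\dot{f}.$ Hence $C_{\Gamma}=C_{\Gamma^{\prime}\otimes\Gamma^{\prime\prime}}=0.$ By compactness, for each $\epsilon>0$ there is then a $K$ with $\Phi_{2}\leq\epsilon+K\Phi_{1}.$

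For $i\neq j$ let $\Gamma_{ij}$ be the posterior of $(\eta_{i},\eta_{j})$ given $x_{-ij},$ the data without $x_{i}$ and $x_{j}.$ Then $C_{ij}=C_{\Gamma_{ij}}(x_{i},x_{j}),$ and (F2) gives $EC_{ij}^{2}\leq E\Phi_{2}(\Gamma_{ij}).$ The diagonal terms contribute at most $n^{-2}\sum b(x_{i})^{2}=o_{P}(1).$ So for the first claim it suffices to show that the average of $E\Phi_{1}(\Gamma_{ij})$ over $i\neq j$ tends to 0.

Consider case (P). Fix $i$ and a set $A,$ and put $Y=1_{A}(x_{i}),$ $\delta=E(Y\,|\,x_{-i})$ and $\delta_{j}=E(Y\,|\,x_{-ij}).$ In the function $\delta,$ replace the argument $x_{j}$ by an independent draw from $f_{\zeta_{1}}.$ The result is a randomized predictor of $Y$ based on $x_{-ij},$ so its mean squared error is at least
\[
E(Y-\delta_{j})^{2}=E(Y-\delta)^{2}+E(\delta-\delta_{j})^{2}.
\]
By a change of measure this error equals $E\{(Y-\delta)^{2}r_{j}\},$ where $r_{j}=f_{\zeta_{1}}(x_{j})/f_{\eta_{j}^{\ast}}(x_{j}).$ Averaging over $j$ gives
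\begin{equation}
\frac{1}{n-1}\sum_{j\neq i}E(\delta-\delta_{j})^{2}\leq E\left\vert \frac{1}{n-1}\sum_{j\neq i}r_{j}-1\right\vert . \label{del}
\end{equation}
Given $\eta^{\ast},$ the $r_{j}$ are independent with mean 1, and the mean of $r_{j}1(r_{j}>K)$ is at most $\int_{\{b>\log K\}}f_{\zeta_{1}}\,d\mu.$ So they are uniformly integrable, and the right side of (\ref{del}) tends to 0 uniformly in $i.$ The covariance of $Y$ and any indicator $1_{A^{\prime}}(x_{j}),$ given $x_{-ij},$ is at most $E(|\delta-\delta_{j}|\,|\,x_{-ij})$ in absolute value. This proves the claim in case (P).

Consider case (K). Put $D=\{b\leq K\},$ $\epsilon=\int_{D^{c}}F\,d\mu$ and
\[
R=n^{-1}\sum\nolimits_{i}1_{D}(x_{i})f_{G_{i}}(x_{i})/f_{\eta_{i}}(x_{i}).
\]
Each term lies in $[0,e^{K}]$ and has mean at most 1 under $f_{\eta_{i}}.$ So Lemma 7 gives $\lim\sup E\langle R^{2}\rangle\leq1.$ By Bayes' formula, the posterior mean of $1/\{f_{\eta_{i}}(x_{i})f_{\eta_{j}}(x_{j})\}$ is $1/f_{\Gamma_{ij}}(x_{i},x_{j}).$ Under (K) the pair $(x_{i},x_{j})$ is independent of $\Gamma_{ij}$ and has density $g=f_{G_{i}}\otimes f_{G_{j}}.$ Hence the average of $E\int_{D^{2}}g^{2}/f_{\Gamma_{ij}}$ over $i\neq j$ is at most $1+o(1).$ Since $\int_{D^{2}}g\geq1-2\epsilon,$ we have for any $\Gamma,$ using Cauchy-Schwarz,
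\[
\left(  \int_{D^{2}}|g-f_{\Gamma}|\right)  ^{2}\leq\int_{D^{2}}\frac{g^{2}}{f_{\Gamma}}-1+4\epsilon,\qquad\Vert g-f_{\Gamma}\Vert_{1}\leq2\int_{D^{2}}|g-f_{\Gamma}|+4\epsilon.
\]
As $\epsilon$ can be made arbitrarily small, the average of $E\Vert g-f_{\Gamma_{ij}}\Vert_{1}$ tends to 0. This suffices because $\Phi_{1}(\Gamma)\leq3\Vert g-f_{\Gamma}\Vert_{1}.$

Finally let $\Gamma_{i}$ be the posterior of $\eta_{i}$ given $x_{-i},$ so that $\bar{s}_{i}=s_{\Gamma_{i}}(x_{i}).$ The same argument with $\langle R\rangle$ shows that the average of $E\Vert f_{G_{i}}-f_{\Gamma_{i}}\Vert_{1}$ tends to 0. By (C), continuity and compactness, for each $\epsilon>0$ there is a $K$ with $\int(s_{G}-s_{G^{\prime}})^{2}F\,d\mu\leq\epsilon+K\Vert f_{G}-f_{G^{\prime}}\Vert_{1}$ for all $G,G^{\prime}.$ The second claim follows.\medskip

We need two more tools. Let $L_{\tau}(\eta)=\prod_{i}f_{\psi_{0}+\tau,\eta_{i}}(x_{i})/f_{\eta_{i}}(x_{i}),$ so that $Z_{n}(h)=\langle L_{\tau}(\eta^{1})\rangle$ for $\tau=h/\sqrt{n}.$ Let $\omega_{\epsilon}$ be the supremum of $|\ddot{\ell}_{\psi,\zeta}-\ddot{\ell}_{\zeta}|$ over $\zeta$ and $|\psi-\psi_{0}|\leq\epsilon.$ By (R), $\omega_{\epsilon}\leq2b$ and $\int\omega_{\epsilon}F\,d\mu\rightarrow0$ as $\epsilon\rightarrow0.$ For all $\eta,$
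\begin{equation}
\left\vert \log L_{\tau}(\eta)-\tau\sum s_{\eta_{i}}(x_{i})-\frac{\tau^{2}}{2}\sum\ddot{\ell}_{\eta_{i}}(x_{i})\right\vert \leq\frac{\tau^{2}}{2}\sum\omega_{|\tau|}(x_{i}). \label{taylor}
\end{equation}
Next, suppose that almost surely $E(\xi_{\zeta}\,|\,u)=0$ for all $\zeta,$ and put $w_{\zeta}=\{\xi_{\zeta}^{2}+2E(\xi_{\zeta}^{2}\,|\,u)\}/3.$ Then (F1) and the inequality $\exp(t-t^{2}/6)\leq1+t+t^{2}/3$ of Delyon (2009) give
\begin{equation}
E\langle X_{\tau}\rangle\leq1,\qquad X_{\tau}=\exp\left\{  \tau\sum\xi_{\eta_{i}^{1}}(x_{i})-\frac{\tau^{2}}{2}\sum w_{\eta_{i}^{1}}(x_{i})\right\}  . \label{self}
\end{equation}
The inequality holds for all real $t$ because the logarithm of the ratio of its right side to its left side has derivative $t^{3}/(9+9t+3t^{2}).$\medskip

\noindent\textbf{Proof of Theorem 2}: \textit{Sufficiency.} Assume (A) and (C), and either (P) or (K). Both $n^{-1/2}\sum c(x_{i})$ and $n^{-1/2}\sum\{\bar{s}_{i}-c(x_{i})\}$ have conditionally independent centered terms, given $\eta^{\ast}$ and $U$ respectively. So $S_{n}$ is bounded in $L^{2}.$ Also $J_{n}\leq n^{-1}\sum b(x_{i})\leq\bar{b}+o_{P}(1).$ Fix $h$ and put $\tau=h/\sqrt{n}$ and
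\[
W=L_{\tau}(\eta^{1})\exp(-hS_{n}+h^{2}J_{n}/2).
\]
We must show that $\langle W\rangle\rightarrow1$ in probability. Take $\xi_{\zeta}=s_{\zeta}-c$ in (\ref{self}), so that $w_{\zeta}\leq2b^{\ast}.$ Since $|\ddot{\ell}|\leq b,$
\[
L_{\tau}(\eta^{1})^{2}\leq X_{2\tau}\exp\left\{  2\tau\sum c(x_{i})+5\tau^{2}\sum b^{\ast}(x_{i})\right\}  ,
\]
and therefore $\langle W^{2}\rangle=O_{P}(1).$

For $k=1,2$ put $d_{i}^{k}=s_{\eta_{i}^{k}}(x_{i})-\bar{s}_{i}$ and $D^{k}=n^{-1/2}\sum d_{i}^{k}.$ Note that $\bar{s}_{i}$ averages $s_{\zeta}(x_{i})$ over a distribution that depends only on $U.$ So by (F1) and (A) the pairs $(d_{i}^{1},d_{i}^{2})$ are independent and centered given $(U,\eta^{\ast},\eta^{1},\eta^{2}).$ Let $(V^{kl})$ be the corresponding matrix in (F3). The entries $V^{11}$ and $V^{22}$ are the same function of $(U,\eta^{1})$ and $(U,\eta^{2}),$ and are at most $4n^{-1}\sum b^{\ast}(x_{i}).$ With $\epsilon_{n}^{2}=n^{-2}\sum C_{ij}^{2},$
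\begin{equation}
\left\langle \left(  n^{-1}\sum d_{i}^{1}d_{i}^{2}\right)  ^{2}\right\rangle =\epsilon_{n}^{2},\qquad\left\langle \left(  n^{-1}\sum\bar{s}_{i}d_{i}^{1}\right)  ^{2}\right\rangle \leq J_{n}\epsilon_{n}. \label{over}
\end{equation}
By Lemma 8 and (F3) it follows that $V^{12}=o_{P}(1)$ and $n^{-1}\sum s_{\eta_{i}^{1}}(x_{i})^{2}=J_{n}+V^{11}+o_{P}(1).$ Now (\ref{taylor}), and Lemma 7 applied to $\ddot{\ell}_{\zeta}+s_{\zeta}^{2},$ give
\begin{equation}
\log W=hD^{1}-h^{2}V^{11}/2+o_{P}(1). \label{logW}
\end{equation}

We next use two independent copies, as in Diaconis and Freedman (1984). Put $\chi(d,v)=\min\{\exp(hd-h^{2}v/2),K\}$ and $\bar{\chi}(v)=E\chi(\sqrt{v}N,v).$ By (F3) and $V^{12}=o_{P}(1),$
\[
E\langle\chi(D^{1},V^{11})-\bar{\chi}(V^{11})\rangle^{2}=E\prod_{k=1}^{2}\{\chi(D^{k},V^{kk})-\bar{\chi}(V^{kk})\}\rightarrow0.
\]
With (\ref{logW}) this gives $\langle\min(W,K)\rangle=\langle\bar{\chi}(V^{11})\rangle+o_{P}(1).$ Furthermore,
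\[
0\leq\langle W\rangle-\langle\min(W,K)\rangle\leq\langle W^{2}\rangle/K,\qquad0\leq1-\bar{\chi}(v)\leq e^{h^{2}v}/K.
\]
Letting $n\rightarrow\infty$ and then $K\rightarrow\infty$ proves (\ref{quad}) with (\ref{SJ}).

Under (K) the differences $\bar{s}_{i}-s_{G_{i}}(x_{i})$ are independent and centered given $U,$ by Lemma 1. So the second claim of Lemma 8 gives the first part of (\ref{oracle}) and, with the weak law, the second part.

\textit{Necessity.} Take $\Lambda_{n}=(G^{n}+\tilde{G}^{n})/2$ and let $P_{n}$ be i.i.d.\ sampling from $f_{G}.$ Then $P_{n}\leq2M_{\psi_{0}},$ so either (ii) or (iii) implies (\ref{quad}) under $P_{n}.$ In particular, all third differences of $\log Z_{n}$ on the integers tend to 0 in probability. The finite-dimensional families used below are locally asymptotically normal, by (R) and van der Vaart (1998, Lemma 7.6 and Theorem 7.2).

If (A) fails, Lemma 1 provides a finitely supported $G,$ and $\zeta$ in its support, with $\beta=E_{\zeta}s_{G}\neq0.$ Take $\tilde{G}=G+(\delta_{\zeta}-G)/\sqrt{n},$ where $\delta_{\zeta}$ is the point mass. The score for this perturbation is $f_{\zeta}/f_{G}-1.$ It has finite variance $\sigma^{2}$ and covariance $\beta$ with $s_{G}.$ If instead (C) fails, take $G,\tilde{G}$ with $f_{G}=f_{\tilde{G}}$ and $\sigma^{2}=\int(s_{\tilde{G}}-s_{G})^{2}f_{G}\,d\mu>0.$ In each case the finite-dimensional distributions of $\log Z_{n}$ converge to those of a random quadratic plus $\log(1+e^{Q(h)}),$ where respectively
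\[
Q(h)=\sigma N-\sigma^{2}/2-h\beta\quad\text{and}\quad Q(h)=h\sigma N-h^{2}\{I(\tilde{G})-I(G)\}/2.
\]
Almost surely $Q$ is a nonconstant polynomial. So one of the positive functions $\log(1+e^{Q})$ and $\log(1+e^{Q})-Q$ tends to 0 as $h\rightarrow\infty.$ Hence $\log(1+e^{Q})$ does not agree with a polynomial on the integers, and this contradicts the vanishing of the third differences.\medskip

\noindent\textbf{Proof of Theorem 3}: Suppose that (N) and (C) hold, so Theorem 2 applies. If $c=0,$ the $\bar{s}_{i}$ are independent and centered given $(U,\eta^{\ast}).$ If $s_{\zeta}=s$ for all $\zeta,$ then the $\bar{s}_{i}=s(x_{i})$ are independent and centered given $\eta^{\ast}.$ In either case (F3) gives mixed normality.

Conversely, suppose that every sequence of priors has a mixed normal expansion. Then (A) and (C) hold by Theorem 2. Put $T_{n}=n^{-1/2}\sum s_{\eta_{i}^{\ast}}(x_{i}),$ so that $S_{n}=E(T_{n}\,|\,x)$ and $ET_{n}^{2}\leq\bar{b}.$ Mixed normality implies that, for bounded continuous $\chi,$
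\begin{equation}
E\{T_{n}\chi(J_{n})\}=E\{S_{n}\chi(J_{n})\}\rightarrow0. \label{unc}
\end{equation}
As this holds for every sequence of priors, it holds uniformly over priors. We suppose that $c\neq0$ and that $s_{\zeta}$ depends on $\zeta,$ and contradict (\ref{unc}).

Use the notation of the proof of Lemma 1. By martingale convergence we can choose a finite $H_{0}$ that contains two points with different scores and has $E_{0}(c\,|\,v)\neq0.$ For $G$ with support $H_{0},$ let $(\zeta,z)$ have joint density $G(\zeta)f_{\zeta}(z)$ and put $\iota(z,\zeta)=\log\{f_{\zeta}(z)/f_{G}(z)\}.$ This has finite variance, since it is bounded above and $Ee^{-\iota}=1.$ By (A) its covariance with $s_{\zeta}(z)$ is
\[
\kappa(G)=\sum_{\zeta\in H_{0}}G(\zeta)E_{0}(c\,v_{\zeta}\log v_{\zeta})-E_{0}\{c\,(G\cdot v)\log(G\cdot v)\}.
\]
Suppose that $\kappa$ vanishes identically, and take $G=G_{0}+\epsilon a$ with $\sum a_{\zeta}=0.$ All Taylor coefficients of $(1+t)\log(1+t)$ of order $k\geq2$ are nonzero, so $E_{0}\{c(a\cdot v)^{k}\}=0$ for $k\geq2.$ This also holds for $k=0,1$ because $E_{\zeta}c=0.$ The variables $a\cdot v$ determine $v,$ so $E_{0}(c\,|\,v)=0,$ which is false. We can therefore fix $G$ with $\kappa=\kappa(G)\neq0.$ Let $R$ and $\sigma^{2}>0$ be the mean and variance of $\iota,$ and put
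\[
j_{0}=I(G),\qquad j_{1}=\sum\nolimits_{\zeta}G(\zeta)E_{\zeta}s_{\zeta}^{2}.
\]
Then $j_{1}-j_{0}=E\operatorname{Var}(s_{\zeta}(z)\,|\,z)>0.$

We now use random coding, as in Shannon (1948). Draw $K_{n}=\lceil e^{nR}\rceil$ vectors $\eta^{(1)},\ldots,\eta^{(K_{n})}$ independently from $G^{n}$ and let $\Lambda_{n}$ be their empirical distribution. Probabilities below include this random choice. Let $k$ be the index of the true vector, $l$ be an index drawn from the posterior, and put
\[
Y_{n}=\sum_{i}\iota(x_{i},\eta_{i}^{(k)})-\log K_{n},\qquad r=\frac{m_{\psi_{0}}(x)}{\prod_{i}f_{G}(x_{i})}=e^{Y_{n}}+r^{\prime}.
\]
Here $r^{\prime}\geq0$ is the contribution of the other vectors. These are independent of $x,$ so $Er^{\prime}\leq1.$ Also $P(r<\epsilon)\leq\epsilon,$ since $x$ has density $m_{\psi_{0}}$ given the vectors. The pair $(T_{n},Y_{n}/\sqrt{n})$ is asymptotically centered normal with covariance $\kappa$ and second variance $\sigma^{2},$ so $|Y_{n}|\rightarrow\infty$ in probability. The conditional probability that $l=k$ is $e^{Y_{n}}/r.$ It follows that $1(l=k)-1(Y_{n}>0)=o_{P}(1).$

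Consider the overlap
\[
O_{n}=n^{-1}\sum\nolimits_{i}s_{\eta_{i}^{(k)}}(x_{i})\,s_{\eta_{i}^{(l)}}(x_{i}).
\]
Given $x$ and the vectors, $k$ and $l$ are independent posterior draws. So $O_{n}=J_{n}+o_{P}(1)$ by (\ref{over}) and Lemma 8, which also holds uniformly over priors. On $\{l=k\}$ the weak law gives $O_{n}=j_{1}+o_{P}(1).$ For any event $B$ concerning $(x,\eta^{(k)},\eta^{(l)}),$ summing over pairs of distinct indices gives
\[
P(B,\ l\neq k,\ r\geq\epsilon)\leq\tilde{P}(B)/\epsilon,
\]
where under $\tilde{P}$ the $n$ coordinate triples are i.i.d.\ with density
\[
G(\zeta)G(\zeta^{\prime})f_{\zeta}(z)f_{\zeta^{\prime}}(z)/f_{G}(z).
\]
Under $\tilde{P}$ we have $O_{n}\rightarrow j_{0}$ in probability. Therefore $J_{n}=j_{0}+(j_{1}-j_{0})1(Y_{n}>0)+o_{P}(1)$ and
\begin{equation}
E\{T_{n}\chi(J_{n})\}\rightarrow\{\chi(j_{1})-\chi(j_{0})\}\,\kappa/(\sigma\sqrt{2\pi}). \label{bias}
\end{equation}
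This is nonzero whenever $\chi(j_{1})\neq\chi(j_{0}).$ The left side is an average over priors, so (\ref{unc}) fails for some nonrandom sequence of priors.\medskip

\noindent\textbf{Proof of Theorem 4}: By (F2) we may work on the event where $\sum b(x_{i})\leq(\bar{b}+1)n$ and $\sum b^{\ast}(x_{i})\leq(2\bar{b}+1)n.$ There $\log Z_{n}(h)+(\bar{b}+1)h^{2}/2$ is convex on $\sqrt{n}(\Psi-\psi_{0}),$ since mixtures of log-convex functions are log-convex. This has two consequences. As $(S_{n},J_{n})$ is tight, (\ref{quad}) holds uniformly for $h$ in compact sets. Also, at distance at least 1 from the endpoints,
\begin{equation}
Z_{n}(h)\leq e^{(\bar{b}+1)/2}\int_{h-1}^{h+1}Z_{n}(t)\,dt. \label{supint}
\end{equation}

First consider $|\psi-\psi_{0}|\geq\epsilon.$ By (I) the sets $\{f_{\psi,G}\}_{G}$ and $\{f_{\psi_{0},G}\}_{G}$ are disjoint, and they are compact and convex in $L^{1}(\mu).$ So a bounded function strictly separates them, and it continues to do so for nearby values of $\psi.$ A finite cover and Hoeffding's inequality give $a>0$ and events $A_{n}$ such that $P_{n}(A_{n})\rightarrow1$ and $M_{\psi}(A_{n})\leq e^{-an}$ for all such $\psi.$ Thus $E(1_{A_{n}}m_{\psi}/p_{n})\leq e^{-an}.$ By (\ref{sch}), with probability tending to 1, the integral of $m_{\psi}/m_{\psi_{0}}$ over these $\psi$ is at most $e^{-an/2}.$ Since $|\partial\log m_{\psi}/\partial\psi|\leq(\bar{b}+1)n,$ its supremum over $|\psi-\psi_{0}|\geq2\epsilon$ is exponentially small too.

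Next consider $\psi$ near $\psi_{0}.$ By (I) the compact convex set $\{\dot{f}_{G}\}_{G}\subset L^{1}(\mu)$ does not contain 0. So there is a bounded $g$ with $E_{\zeta}(s_{\zeta}g)\geq1$ for all $\zeta.$ Put $\alpha=\Vert g\Vert_{\infty}^{-2}.$ Lemma 7 gives $n^{-1}\sum\bar{s}_{i}g(x_{i})\geq1-o_{P}(1),$ so $J_{n}\geq\alpha-o_{P}(1)$ by Cauchy-Schwarz. Likewise $I(G)\geq\alpha$ for all $G.$ In (\ref{self}) take
\[
\xi_{\zeta}=s_{\zeta}-\alpha g-E(s_{\zeta}-\alpha g\,|\,u).
\]
By (A), $t=s_{\zeta}-\xi_{\zeta}$ is free of $\zeta$ and has mean 0 under every $f_{\zeta}.$ So $T=n^{-1/2}\sum t(x_{i})=O_{P}(1).$ Also $E_{\zeta}w_{\zeta}\leq E_{\zeta}(s_{\zeta}-\alpha g)^{2}\leq E_{\zeta}s_{\zeta}^{2}-\alpha.$ Hence, for a small fixed $\epsilon_{0},$ the function $\varphi=w_{\zeta}+\ddot{\ell}_{\zeta}+\omega_{\epsilon_{0}}$ satisfies $E_{\zeta}\varphi\leq-3\alpha/4$ for all $\zeta.$ Both $w_{\zeta}$ and $|\varphi|$ are bounded by a multiple of $b^{\ast}.$ By (\ref{taylor}), for $\tau=h/\sqrt{n}$ with $|\tau|\leq\epsilon_{0},$
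\[
L_{\tau}(\eta^{1})\leq X_{\tau}\exp\left\{  hT+\frac{\tau^{2}}{2}\sum\varphi(x_{i},\eta_{i}^{1})\right\}  .
\]
By Lemma 7, with probability tending to 1, the last sum is at most $-n\alpha/2$ outside a set of posterior probability at most $e^{-a^{\prime}n},$ where $a^{\prime}>0.$ This set does not depend on $h.$ On it we use Cauchy-Schwarz and $X_{\tau}^{2}=X_{2\tau}\exp\{\tau^{2}\sum w_{\eta_{i}^{1}}(x_{i})\}.$ For a constant $C$ this gives
\[
Z_{n}(h)\leq e^{hT}\left\{  e^{-\alpha h^{2}/4}\langle X_{\tau}\rangle+e^{Ch^{2}-a^{\prime}n/2}\langle X_{2\tau}\rangle^{1/2}\right\}  .
\]
Choose $0<\epsilon_{1}\leq\epsilon_{0}$ with $(C+\alpha/4)\epsilon_{1}^{2}\leq a^{\prime}/2.$ Then, for all $|h|\leq\epsilon_{1}\sqrt{n},$ we have $Z_{n}(h)\leq\exp(hT-\alpha h^{2}/4)R_{n}(h),$ where $ER_{n}(h)\leq2$ by (\ref{self}).

Combine this bound with Markov's inequality, (\ref{supint}) and the first step with $\epsilon=\epsilon_{1}/4.$ We find that the integral and the supremum of $Z_{n}$ over $|h|\geq K$ tend to 0 in probability, as $n\rightarrow\infty$ and then $K\rightarrow\infty.$ The same holds for $\exp(hS_{n}-h^{2}J_{n}/2),$ because $J_{n}\geq\alpha-o_{P}(1).$ So the difference of these two functions tends to 0 in probability, both uniformly on the line and in $L^{1}.$ Comparing their maximizers, maxima and integrals gives the result.\medskip

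\noindent\textbf{Proof of Theorem 6}: By Theorem 4, under (P) or (K),
\[
(\hat{\psi}-\psi_{0})/\hat{\sigma}=S_{n}\chi(J_{n})+o_{P}(1),\qquad\chi(j)=\max(j,\alpha)^{-1/2}.
\]
Part (a) follows from (\ref{oracle}) and Lindeberg's theorem.

For (b) suppose that (N) holds. The proof of Theorem 3 applied (F3) with a $\sigma$-field that includes $\eta^{\ast}.$ So the conditional distribution of $S_{n}\chi(J_{n})$ given $\eta^{\ast}$ converges weakly to $N(0,1)$ in $\Lambda_{n}$-probability. By Markov's inequality, the conditional distributions of the finitely many remainders in Theorem 4 converge in the same sense to the point mass at 0. Let $H_{n}$ be the set where all the corresponding L\'{e}vy distances are at most $\epsilon_{n},$ where $\epsilon_{n}\rightarrow0$ sufficiently slowly. If (N) fails, then $\alpha\leq j_{0}<j_{1}$ and the limit in (\ref{bias}) is nonzero for the present $\chi.$ So for some sequence of priors the $L^{2}$-bounded variables $S_{n}\chi(J_{n})$ do not converge to $N(0,1)$ under (P), and no such sets $H_{n}$ exist.

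For (c) fix a sequence of vectors $\eta.$ Passing to a subsequence, we may assume that $G_{\eta}$ converges weakly to some $G_{\infty}.$ By (R) and dominated convergence, $KL(f_{G},f_{G^{\prime}})$ is jointly continuous. Hence it is at most $\epsilon$ for all $G,G^{\prime}$ in a neighborhood of $G_{\infty},$ which has prior probability $p>0.$ Let $P_{n}$ be i.i.d.\ sampling from $f_{G_{\eta}}.$ Jensen's inequality gives $KL(P_{n},M_{\psi_{0}})\leq n\epsilon-\log p$ for large $n.$ So (K) holds, and Theorem 4 and (\ref{oracle}) apply under $P_{n}.$

Let $P_{n}^{\prime}$ be the distribution of the data when the coordinates of $\eta$ are permuted uniformly at random. Han and Niles-Weed (2024, Theorem 1.2) prove that $\int(dP_{n}^{\prime}/dP_{n})^{2}\,dP_{n}\leq(eC_{1})^{C_{2}}$ whenever
\[
C_{1}=\sup_{\zeta,\zeta^{\prime}}\left(  \int\sqrt{f_{\zeta}f_{\zeta^{\prime}}}\,d\mu\right)  ^{-2},\qquad C_{2}=\sup_{G}\iint\frac{f_{\zeta}^{2}}{f_{G}}\,d\mu\,G(d\zeta)-1
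\]
are finite. They are finite here because $Fe^{-b}\leq f_{\zeta}\leq F.$ So the remainders in Theorem 4 and (\ref{oracle}) tend to 0 in probability under $P_{n}^{\prime}.$ These are symmetric functions of the data, so they also tend to 0 under the fixed $\eta.$ Under that distribution the $s_{G_{\eta}}(x_{i})$ are independent, are centered by Lemma 1, and have average variance $I(G_{\eta})\geq\alpha.$ Lindeberg's theorem completes the proof.

\begin{center}
{\LARGE References}
\end{center}

\begin{description}
\item[ ] Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. Inf. Inference, 10, 597--623.

\item[ ] Barbier, J. and Panchenko, D. (2022). Strong replica symmetry in high-dimensional optimal Bayesian inference. Comm. Math. Phys., 393, 1199--1239.

\item[ ] Berger, J.O., Liseo, B. and Wolpert, R.L. (1999). Integrated likelihood methods for eliminating nuisance parameters. Statist. Sci., 14, 1--28.

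\item[ ] Bickel, P.J. (1982). On adaptive estimation. Ann. Statist., 10, 647--671.

\item[ ] Bickel, P.J. and Kleijn, B.J.K. (2012). The semiparametric Bernstein-von Mises theorem. Ann. Statist., 40, 206--237.

\item[ ] Castillo, I. (2012). A semiparametric Bernstein-von Mises theorem for Gaussian process priors. Probab. Theory Related Fields, 152, 53--99.

\item[ ] Chae, M., Kim, Y. and Kleijn, B.J.K. (2019). The semi-parametric Bernstein-von Mises theorem for regression models with symmetric errors. Statist. Sinica, 29, 1465--1487.

\item[ ] Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab., 14, 752--779.

\item[ ] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. Ann. Statist., 12, 793--815.

\item[ ] Doob, J.L. (1949). Application of the theory of martingales. Colloques Internationaux du CNRS, 13, 23--27.

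\item[ ] Evans, M. (1997). Bayesian inference procedures derived via the concept of relative surprise. Comm. Statist. Theory Methods, 26, 1125--1143.

\item[ ] Evans, M. and Jang, G.H. (2011). Inferences from prior-based loss functions. arXiv preprint.

\item[ ] Evans, M. and Jang, G.H. (2024). Relative belief inferences from decision theory. arXiv:2406.08732.

\item[ ] Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein-von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

\item[ ] Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. Ann. Statist., 27, 1119--1140.

\item[ ] Gail, M.H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika, 71, 431--444.

\item[ ] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

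\item[ ] Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. Univ. California Publ. Statist., 1, 277--329.

\item[ ] Lindsay, B. (1982). Conditional score functions: some optimality results. Biometrika, 69, 503--512.

\item[ ] Montanari, A. (2008). Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 19, 385--403.

\item[ ] Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. Econometrica, 16, 1--32.

\item[ ] Rosa, P. (2026). Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939.

\item[ ] Schwartz, L. (1965). On Bayes procedures. Z. Wahrsch. Verw. Gebiete, 4, 10--26.

\item[ ] Shannon, C.E. (1948). A mathematical theory of communication. Bell System Tech. J., 27, 379--423, 623--656.

\item[ ] Stein, C. (1956). Efficient nonparametric testing and estimation. Proc. Third Berkeley Symp. Math. Statist. Probab., 1, 187--195.

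\item[ ] van den Boom, W., Reeves, G. and Dunson, D.B. (2021). Approximating posteriors with high-dimensional nuisance parameters via integrated rotated Gaussian approximation. Biometrika, 108, 269--282.

\item[ ] van der Vaart, A.W. (1998). Asymptotic Statistics. Cambridge University Press, Cambridge.
\end{description}

\end{document}
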